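# A Short Proof of the Mixed Integer Representability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Hooker, extending a theorem of Jeroslow, characterized the nonempty subsets of $\mathbb{R}^n\times\mathbb{Z}^p$ that can be modeled by rational linear inequalities with continuous and 0-1 auxiliary variables. They are the finite unions of rational mixed integer polyhedra with a common recession cone. We give a short, self-contained proof. Eliminating the continuous auxiliary variables before fixing the 0-1 variables produces pieces that share a constraint matrix, and hence a recession cone. The only tool is the Fourier–Motzkin step, which we prove.

## 1 Introduction

A modeler who introduces 0-1 variables would like to know which sets they can describe. Jeroslow [7] showed that in $\mathbb{R}^n$ these are the finite unions of polyhedra with a common recession cone. Hooker [6, Theorem 4] extended this, for rational data, to sets in $\mathbb{R}^n\times\mathbb{Z}^p$, whose integer coordinates may be unbounded. He also showed that every such set has a disjunctive formulation of the kind introduced by Balas [1] and by Jeroslow and Lowe [9]. We prove both of Hooker's assertions in full.

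The simplest earlier proof we know is Hooker's own, which follows Jeroslow's. To decompose a representable set, it fixes the 0-1 variables and regards each piece as a projection from a larger space. It then needs to know that the pieces are mixed integer polyhedra, and that their recession directions lift to the larger space, where they can be compared.

We reverse the order of the two operations. The continuous auxiliary variables are eliminated once, while the 0-1 variables are still unknowns. Fixing the latter then changes only a right-hand side, which has no effect on the recession cone. No direction has to be lifted. The same elimination step also gives the passage from rational to real directions that is needed in the other half of the theorem.

The ingredients are known, and the contribution lies in how they are combined. The elimination is that of Fourier and Motzkin [10, Section 12.2]. Basu, Martin, Ryan and Wang [3, Theorem 4.6] also apply it first to the continuous variables, on the way to a description by Chvátal functions. Their theorem, like that of Jeroslow and Lowe [9] (see [5, Theorem 4.47]), allows unbounded integer *auxiliary* variables and so concerns a larger class of sets, which includes the even integers. Our Lemma 2 is a direct form of the argument for Lemma 3 of [6]. The summation that verifies the disjunctive formulation is the one used in [6, 7].

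Section 2 proves two elementary lemmas. Section 3 deduces the theorem and works through an example. The proofs rely on no cited result.

## 2 Linear Systems

Throughout, a *linear system* is a finite set of weak linear inequalities with rational data, and a *polyhedron* is the set of real solutions of such a system. We write $X=\mathbb{R}^n\times\mathbb{Z}^p$.

### 2.1 Eliminating Continuous Variables

**Lemma 1 (Fourier–Motzkin)** *Given a linear system in real variables $(z,u)$, there is a linear system in $z$ alone whose solutions are exactly the $z$ that extend to a solution $(z,u)$. If such a $z$ is rational, $u$ can be chosen rational. In particular, taking $z$ to be empty, every solvable linear system has a rational solution.*

*Proof.* The components of $u$ can be removed one at a time, so suppose $u$ is a single variable. The inequalities that involve $u$ can be written $u\geq f_i(z)$ or $u\leq g_j(z)$, where $f_i,g_j$ are affine with rational coefficients. Replace them by $f_i(z)\leq g_j(z)$ for all $i,j$, and keep the others. The old system implies the new one. Conversely, if $z$ solves the new system, take for $u$ the largest $f_i(z)$, or the smallest $g_j(z)$ if there is no $f_i$, or $0$ if there is neither. Then $(z,u)$ solves the old system, and $u$ is rational if $z$ is. $\square$

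### 2.2 Recession Cones

We use the definitions of [6]. A vector $d$ is a *recession direction* of a polyhedron $Q$ if $x+td\in Q$ for all $x\in Q$ and $t\geq 0$. A *mixed integer polyhedron* is a nonempty set $P=Q\cap X$, where $Q\subset\mathbb{R}^{n+p}$ is a polyhedron. Its *recession cone* $\operatorname{rec}(P)$ consists of the rational vectors that are recession directions of some polyhedron $Q$ with $Q\cap X=P$. This cone can be read from any description of $P$.

**Lemma 2** *If $A,b$ are rational and $P=\{x\in X\mid Ax\geq b\}$ is nonempty, then*

$$\operatorname{rec}(P)=\{d\in\mathbb{Q}^{n+p}\mid Ad\geq 0\}$$

*Proof.* If $Ad\geq 0$, then $d$ is a recession direction of $\{x\in\mathbb{R}^{n+p}\mid Ax\geq b\}$. Conversely, let $d$ be a rational recession direction of some $Q$ with $Q\cap X=P$, and take $x\in P$. There are arbitrarily large $t>0$ for which $td$ is an integer vector. For these, $x+td\in Q\cap X=P$, so that $Ax+tAd\geq b$. Hence $Ad\geq 0$. $\square$

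## 3 Mixed Integer Representability

A set $S\subset X$ is *mixed integer representable* if it is the projection onto $x$ of the solutions of

$$
\begin{aligned}
&Ax+Bu+Dy\geq b\\
&x\in X,\quad u\in\mathbb{R}^m,\quad y\in\{0,1\}^q
\end{aligned}
\tag{1}
$$

for some rational $A,B,D,b$.

### 3.1 The Representability Theorem

**Theorem 3 (Hooker)** *For a nonempty set $S\subset X$, the following are equivalent, all data being rational.*

*(a) $S$ is mixed integer representable.*

*(b) $S$ is a finite union of mixed integer polyhedra $P_k=\{x\in X\mid A^kx\geq b^k\}$, $k\in K$, that have the same recession cone.*

*(c) $S$ is the projection onto $x$ of a formulation of the following form, with $K$ finite:*

$$
\begin{aligned}
&x=\sum_{k\in K}x^k,\quad \sum_{k\in K}y_k=1,\quad x\in X\\
&A^kx^k\geq b^ky_k,\quad x^k\in\mathbb{R}^{n+p},\quad y_k\in\{0,1\},\quad k\in K
\end{aligned}
\tag{2}
$$

*Moreover, any data $A^k,b^k$ as in (b) can be used in (2).*

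*Proof.* (a) $\Rightarrow$ (b). Apply Lemma 1 to the inequalities of (1), with $z=(x,y)$, to obtain a system $Cx+Ey\geq c$. The restrictions $x\in X$ and $y\in\{0,1\}^q$ do not involve $u$, and so

$$
S=\bigcup_{y\in\{0,1\}^q}\{x\in X\mid Cx\geq c-Ey\}
\tag{3}
$$

By Lemma 2, every nonempty set in this union has recession cone $\{d\in\mathbb{Q}^{n+p}\mid Cd\geq 0\}$.

(b) $\Rightarrow$ (c). For all $k,\ell\in K$ and all real vectors $r$,

$$
A^\ell r\geq 0\quad\text{implies}\quad A^kr\geq 0
\tag{4}
$$

Otherwise, after scaling $r$, the system $A^\ell r\geq 0$, $ar\leq -1$ would be solvable for some row $a$ of $A^k$. By Lemma 1 it would have a rational solution, which by Lemma 2 would lie in $\operatorname{rec}(P_\ell)$ but not in $\operatorname{rec}(P_k)$.

Now take a solution of (2), and let $k$ be the index with $y_k=1$. Then $A^kx^k\geq b^k$, and $A^\ell x^\ell\geq 0$ for $\ell\neq k$. By (4),

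$$
A^kx=A^kx^k+\sum_{\ell\neq k}A^kx^\ell\geq b^k
$$

and so $x\in P_k\subset S$. Conversely, any $x\in P_k$ satisfies (2) with $x^k=x$, $y_k=1$, and all other variables zero.

(c) $\Rightarrow$ (a). When each equation is written as two inequalities, (2) is an instance of (1) with $u=(x^k\mid k\in K)$. $\square$

This completes the proof. For comparison, the argument in [6] uses, besides its Lemma 3, three standard facts that it does not prove:

1. A projection of a polyhedron is a polyhedron. This makes the pieces mixed integer polyhedra.
2. Nonempty polyhedra with the same rational recession directions have the same real ones. This is needed because the vectors $x^k$ in (2) may be irrational.
3. Every recession direction of the projection of a nonempty polyhedron lifts to a recession direction of the polyhedron. This is how the cones of the pieces are compared.

The third fact takes some work, since it fails for closed convex sets. The set $\{(x,u)\mid u\geq x^2\}$ projects onto the whole $x$-axis, yet all its recession directions project to zero. Our proof does not use this fact, nor the block matrix computation in $(x,u,y)$-space that accompanies it in [6].

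The first two facts both come from the one paragraph that proves Lemma 1. Some argument about projection is unavoidable, because the case $p=q=0$ of the theorem already says that a projection of a polyhedron is a finite union of polyhedra.

### 3.2 Example: Make or Buy

A firm must supply an integer number $x_2$ of tons of a product within a budget $x_1$. It can buy any amount at a cost of 3 per ton. It can also open a plant at a fixed cost of 4 and make up to 5 tons at a cost of 1 per ton. Let $u$ be the amount made, and let $y=1$ when the plant is open. The feasible pairs $(x_1,x_2)\in\mathbb{R}\times\mathbb{Z}$ are represented by

$$
x_1\geq 4y+u+3(x_2-u),\quad 0\leq u\leq 5y,\quad u\leq x_2,\quad y\in\{0,1\}
$$

The lower bounds on $u$ are $0$ and $(4y+3x_2-x_1)/2$, and the upper bounds are $5y$ and $x_2$. Comparing them in pairs gives the redundant inequality $y\geq 0$ and

$$
x_2\geq 0,\quad x_1-x_2\geq 4y,\quad x_1-3x_2\geq -6y
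$$

Thus (3) is the disjunction

$$
\begin{pmatrix}x_2\geq 0\\ x_1-x_2\geq 0\\ x_1-3x_2\geq 0\end{pmatrix}
\vee
\begin{pmatrix}x_2\geq 0\\ x_1-x_2\geq 4\\ x_1-3x_2\geq -6\end{pmatrix}
$$

over $\mathbb{R}\times\mathbb{Z}$. The left-hand sides agree, and the common recession cone is the set of rational $d$ with $d_1\geq 3d_2\geq 0$.

## 4 Conclusion

For rational data and 0-1 discrete auxiliary variables, the representability theorem follows from the elimination step and a formula for the recession cone. It requires neither duality nor a description of polyhedra by vertices and rays.

The proof also explains the condition on recession cones. By (3), a representable set is a finite union of sets $\{x\in X\mid Cx\geq c^k\}$ that differ only in their right-hand sides. Conversely, any such union is represented by $Cx\geq\sum_k c^ky_k$ and $\sum_k y_k=1$, with $x\in X$ and $y_k\in\{0,1\}$. Balas [2], Blair [4] and Jeroslow [8] studied the tightness of formulations of this kind for unions of polyhedra; see also [11]. Although (3) can be very large and need not yield a tight formulation, it shows that every representable set has this shape.
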